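# The Max-Norm Characterizes Efficient Online Local Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which local prediction rules can be learned online in polynomial time from nearly linearly many rounds, answering a question of Christiano for problems given by one rule. Under the planted sparse vector conjecture, we prove a regret lower bound for every rule in terms of its max-norm. With the noisy 3-XOR conjecture, this shows that regret $O(\sqrt{nT})$ is efficiently attainable exactly when the rule is a sum of inner products of bounded feature maps. For nonconstant sign-valued rules on pairs with up to $n^{\delta}$ labels, we obtain the optimal efficient regret up to an absolute constant.

## 1 Introduction

In a local prediction problem, each of $n$ items has a hidden label, and each outcome is predicted from the labels of a few items. The labels may be clusters of documents, skills of teams, or features of users and films. Given a label set $\mathcal L$ and a *rule* $f:\mathcal L^r\to[-1,1]$, a learner is shown an $r$-tuple of items in each of $T$ rounds. It wants to predict the outcomes almost as well as $f$ does under the best labeling in hindsight. Exponential weights over all labelings has regret $O(\sqrt{rnT\log|\mathcal L|})$, but takes exponential time.

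Finding the best labeling is usually NP-hard. Nevertheless, cuts and rankings can be predicted efficiently with regret $\tilde O(\sqrt{nT})$ [13, 7]. Christiano's COLT 2014 open problem [8] asks how general this phenomenon is. Awasthi et al. [3] showed that it fails for the hardest problems with many labels. Their result does not say which rules are easy and which are hard.

We give such a classification, assuming two established average-case conjectures. For any fixed rule, of any arity and over any label set, regret $O(\sqrt{nT})$ is attainable in polynomial time if and only if
$$
f(u_1,\dots,u_r)=\sum_{p<q}\big\langle \phi_{pq}(u_p),\psi_{pq}(u_q)\big\rangle \tag{1}
$$
for some bounded maps $\phi_{pq},\psi_{pq}$ into a Hilbert space. We also characterize the rules that lose only a polylogarithmic factor, and those that lose only a factor $n^{o(1)}$ (Section 5).

The main step is a lower bound on the regret of efficient learners in terms of the max-norm of the rule (Section 3.1). It is precise enough to detect logarithmic factors, and it applies to rules that are statistically very simple (Section 3.2). It rests on a reduction that uses a single hidden sparse vector to plant an arbitrary matrix in a sequence of apparent coin flips (Section 4).

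### 1.1 Relationship to Earlier Regret Bounds

Hazan, Kale and Shalev-Shwartz [13] asked which properties of a matrix class permit efficient low-regret prediction. They gave a sufficient condition in terms of the max-norm and the trace norm. Christiano [7] removed a factor $\sqrt{\log n}$ for a constant number of labels by using a log-determinant regularizer. Moridomi, Hatano and Takimoto [19] did the same for general matrix classes. Our upper bound is a direct adaptation of this method. Our contribution is the converse.

The closest lower bound is that of Awasthi et al. [3]. With $L$ labels and arbitrary payoff functions on pairs, they achieve regret $O(\sqrt{nLT})$, and they rule out $O(\sqrt{nL^{1-\epsilon}T})$ under the planted clique conjecture. Their adversary encodes a different part of the input graph in the payoff function of each round. Here the rule is prescribed in advance, and the adversary chooses only a tuple and a sign. The lower bound must therefore be extracted from whatever structure the given rule has.

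### 1.2 Other Hardness Results

Using an improper learner to distinguish structured data from noise is a known technique [9, 3]. The link between three-way interactions and random 3-XOR is also known [6], and Lemma 5 is a routine application of it.

Bandeira, Kunisky and Wein [5] introduced the idea of hiding a vector in the eigenspaces of a Gaussian matrix while preserving its spectrum. It was extended to $k$-cuts in [4]. We use this idea. The new ingredient is a way of grouping and rotating samples that plants *any* pattern, with strength proportional to its max-norm, from one fixed hard problem.

Raghavendra [20] proved, under the Unique Games Conjecture, that one semidefinite program gives the best approximation ratio for every constraint satisfaction problem. Our conclusion is similar in form. It does not follow from hardness of approximation, because an online learner never has to output a labeling.

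## 2 Problem Setup

Fix $r\ge2$. In round $t$ the learner sees $i_t\in[n]^r$, predicts $\hat y_t\in[-1,1]$, sees $y_t\in\{\pm1\}$, and gains $y_t\hat y_t=1-|y_t-\hat y_t|$. A labeling consists of maps $\ell_1,\dots,\ell_r:[n]\to\mathcal L$. The regret is
$$
\mathrm{Reg}(n,T)=\max_{(i_t,y_t)_{t\le T}}\Big\{\sup_{\ell}\sum_t y_t f\big(\ell_1(i_{t1}),\dots,\ell_r(i_{tr})\big)-\mathbb E\sum_t y_t\hat y_t\Big\}.
$$
The sequence is fixed in advance, and the expectation is over the learner's coins. Requiring one labeling for all positions changes $n$ by at most a factor $r$, since the positions can use disjoint items. In the protocol of [7], the learner plays a distribution over labels. Such a distribution induces a prediction, so our lower bounds apply there with payoffs $\pm f$.

A learner is *efficient* if it runs in time $\mathrm{poly}(n,T)$. Learners and tests may use randomness and polynomially long advice, so no computability assumption on $f$ is needed. As is customary for Gaussian reductions, we work with real arithmetic, exact sampling and exact matrix factorizations.

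We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The max-norm is
$$
\|M\|_{\max}=\min_{M=AB^\top}\ \max_i\|A_i\|_2\,\max_j\|B_j\|_2,
$$
where $A_i$ and $B_j$ denote rows. It does not increase when rows or columns are deleted or repeated. We have $\|M\|_{\max}\le1$ exactly when $M$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most one [23]. We also use the identity [16]
$$
\|M\|_{\max}=\max_{\pi,\pi'}\big\|\mathrm{diag}(\pi)^{1/2}M\,\mathrm{diag}(\pi')^{1/2}\big\|_*, \tag{2}
$$
where $\pi,\pi'$ range over probability vectors.

Our main assumption concerns a sparse vector planted in a random subspace. For integers $K$ and $\alpha$, set
$$
d=K^{\alpha},\qquad m=K^3d,\qquad N=2mK.
$$
A test receives $N$ samples in $\mathbb R^d$. In the *null* case they are independent standard Gaussians. In the *planted* case, a uniform unit vector $w$ is drawn once, and each sample is generated independently as
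$$
x=zw+(I-ww^\top)g,\qquad z=\frac{\sqrt K\,\beta\xi+\xi'}{\sqrt2}. \tag{3}
$$
Here $g,\xi,\xi'$ are standard Gaussian and $\beta\sim\mathrm{Bernoulli}(1/K)$, all independent.

**Conjecture 1 (planted sparse vector).** *For some integer $\alpha\ge7$, no $\mathrm{poly}(K)$-time test has both error probabilities tending to zero along an infinite set of values of $K$.*

For a Bernoulli–Gaussian vector of density $\rho$, Mao and Wein [17] conjecture hardness whenever $d\rho\gg\sqrt N$. They prove that low-degree polynomials fail to detect the vector in that regime. With $\rho=1/K$, every $\alpha\ge7$ lies in it by a polynomial margin. Model (3) is obtained from theirs by adding Gaussian noise and rescaling, which can only make detection harder.

The second assumption is needed only when $r\ge3$.

**Conjecture 2 (noisy 3-XOR; see [11, 6]).** *There is $\eta\in(0,1/2)$ with the following property for every $\tau\in(1,3/2)$. Draw $\lfloor n^\tau\rfloor$ independent uniform triples $(i,j,l)$ of distinct elements of $[n]$. In the null case, give them independent uniform signs. In the planted case, draw a uniform $x\in\{\pm1\}^n$ and give each triple the sign $x_ix_jx_l$, flipped independently with probability $\eta$. No polynomial-time test has both errors tending to zero along an infinite set of values of $n$.*

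## 3 Max-Norm Characterization

A *slice* of $f$ of order $k$ is a $k\times k$ matrix of values of $f$, formed as follows. Choose two positions and fix the labels in all other positions. Then choose $k$ labels, with repetition allowed, for each of the two chosen positions. Define
$$
\gamma_f(k)=\sup\{\|F\|_{\max}: F\text{ is a slice of order }k\}.
$$
This is a nondecreasing function, and $\gamma_f(k)\le\sqrt k$.

A *third difference* of $f$ is the alternating sum of eight values, obtained by choosing two labels in each of three positions and fixing the rest. Call $f$ *pairwise* if all its third differences vanish. Every rule with $r=2$ is pairwise.

### 3.1 Theoretical Guarantee

We first record what the log-determinant method of [7, 19] achieves.

**Lemma 1.** *Every pairwise rule has an efficient learner with $\mathrm{Reg}(n,T)\le C_r\,\gamma_f(n)\sqrt{nT}$ for all $n,T$. One can take $C_2=5$, and $C_r=45\binom r2^{3/2}$ in general.*

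Our main theorem shows that the dependence on the max-norm cannot be avoided for any rule.

**Theorem 1.** *Assume Conjecture 1. Fix $\epsilon\in(0,1/2]$ and let $\delta=\epsilon/(4\alpha+12)$. For every rule $f$ and every efficient learner,*
$$
\mathrm{Reg}(n,T)\ \ge\ 10^{-4}\big(\gamma_f(\lfloor n^\delta\rfloor)-7\big)\sqrt{nT}
$$
*for all sufficiently large $n$ and all $T\in[n^{1+\epsilon},n^{1/\epsilon}]$. The rule may vary with $n$.*

**Remark 1.** Let $f$ be any nonconstant $L\times L$ sign matrix with $L\le n^\delta$. In the stated range of $T$, the optimal efficient regret is
$$
\Theta\big(\|f\|_{\max}\sqrt{nT}\big),
$$
with absolute constants. When $\|f\|_{\max}\ge14$, this follows from Lemma 1 and Theorem 1. Otherwise it suffices to have a lower bound of $\Omega(\sqrt{nT})$. Some row or column of $f$ contains both signs. Pair one fixed item with each of $n$ others $\lfloor T/n\rfloor$ times, using uniform outcomes. The learner gains zero in expectation, and the best labeling gains $\Omega(n\sqrt{T/n})$.

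**Remark 2.** For unrestricted label sets, the bounds for pairwise rules match up to constants whenever $\gamma_f$ is unbounded and $\gamma_f(k^2)=O(\gamma_f(k))$. When $\gamma_f$ grows polynomially, we obtain a polynomial loss but do not determine its exponent. The hard sequences in Theorem 1 are oblivious but not i.i.d., so the theorem makes no claim about batch learning.

### 3.2 Comparison to Unrestricted Learners

The following estimates are known or elementary. We use the convention $\mathrm{sign}(0)=1$.

**Lemma 2.**

- *(a) If $f(u,v)=2\cdot\mathbf 1[u=v]-1$, then $\gamma_f(k)\le3$.*
- *(b) If $f(u,v)=\mathrm{sign}(u-v)$ on $\mathbb R$, then $\gamma_f(k)=\Theta(\log k)$.*
- *(c) If $f(u,v)=\mathrm{sign}\langle u,v\rangle$ on $\mathbb R^3$, then $\gamma_f(k)=\Omega(k^{1/6})$.*

These rules describe clusterings, rankings and matrices of sign-rank three. Each produces at most $e^{O(n\log n)}$ sign matrices (see [22] for the third). Exponential weights therefore has regret $O(\sqrt{nT\log n})$ in all three cases. Under Conjecture 1, efficient learners behave differently on each:

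| Comparison class | Best efficient regret for $n^{1+\epsilon}\le T\le n^{1/\epsilon}$ |
|---|---|
| Clusterings, with any number of clusters | $\Theta(\sqrt{nT})$ |
| Rankings | $\Theta_\epsilon(\sqrt{nT}\,\log n)$ |
| Matrices of sign-rank three | at least $n^{\Omega(\epsilon)}\sqrt{nT}$ |

The second row is the online gambling problem [1]. A learner for rankings of $2n$ teams is a learner for rule (b), with ties broken in favor of the first position. Its efficient regret was known to lie between $\Omega(\sqrt{nT\log n})$ [15] and $O(\sqrt{nT}\log n)$ [19], and Theorem 1 identifies the upper end as correct. The third row gives a polynomial gap between statistical and efficient collaborative prediction with only three features per item.

## 4 Planting Method

Let $F$ be a $k\times k$ matrix with entries in $[-1,1]$ and $\gamma:=\|F\|_{\max}\ge6$. Set $K=2k$. We turn the $N=2mK$ samples of Conjecture 1 into a prediction sequence on $m$ row items and $m$ column items.

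Each item receives $K$ samples. In the planted case, with constant probability exactly one of them has $\beta=1$, and its index will serve as the item's label. The reduction does not know these indices. It can still apply an orthogonal matrix to the $K$ samples of each column item. This leaves the null distribution unchanged, but controls how the hidden labels interact.

### 4.1 Choosing the Rotation

**Lemma 3.** *By selecting rows and columns of $F$ with repetition, one can form a matrix $\hat F$ indexed by $\{0,\dots,K\}^2$ such that the $K\times K$ matrix*
$$
C_{ab}=\hat F_{ab}-\hat F_{a0}-\hat F_{0b}+\hat F_{00}
$$
*satisfies $\|C\|_*\ge K\gamma/4$.*

Fix an orthogonal $K\times K$ matrix $O$ with $\langle C,O\rangle=\|C\|_*$.

### 4.2 From Samples to a Matrix

Name the samples $x_{ia}$ and $x'_{ia}$, for $i\in[m]$ and $a\in[K]$. Define $U,V\in\mathbb R^{m\times Kd}$ by their rows:
$$
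U_i=(x_{i1},\dots,x_{iK}),\qquad V_j=\Big(\sum_bO_{1b}x'_{jb},\ \dots,\ \sum_bO_{Kb}x'_{jb}\Big).
$$
Both have full column rank almost surely. Let
$$
\tilde U=U(U^\top U)^{-1/2},\qquad \tilde V=V(V^\top V)^{-1/2}.
$$
Complete these, uniformly and independently, to orthogonal matrices $P=[\tilde U,\tilde U_\perp]$ and $Q=[\tilde V,\tilde V_\perp]$. Draw a fresh $m\times m$ standard Gaussian matrix $G$, and put
$$
H=(G^\top G)^{1/2},\qquad Y=PHQ^\top .
$$

### 4.3 From the Matrix to Outcomes

Fix an integer $R\ge m^2$. Let $b_R(y)$ be the quantile of $\mathrm{Binomial}(R,1/2)$ at level $\Phi(y)$, where $\Phi$ is the standard Gaussian distribution function. Set
$$
S_{ij}=2b_R(Y_{ij})-R.
$$
Go through the pairs $(i,j)\in[m]^2$ in a fixed order. Query each pair $R$ times, using as outcomes a uniformly random sign string with sum $S_{ij}$.

The resulting sequence has $T_0=m^2R$ rounds. A matrix of predictions $W$ gains exactly $\langle W,S\rangle$ on it. Write $\Delta=\sqrt{mT_0}$.

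**Lemma 4.**

- *(a) In the null case, the outcomes are independent uniform signs.*
- *(b) In the planted case, with probability $1-o(1)$ over the samples, there is an $m\times m$ matrix $W$, formed by selecting rows and columns of $F$ with repetition, such that*
$$
\mathbb E\,\langle W,S\rangle\ge\gamma\Delta/700 .
$$

*The expectation in (b) is over the reduction's own coins. The $o(1)$ term is as $K\to\infty$, uniformly in $F$ and $R$.*

A learner with regret well below $\gamma\Delta$ must thus gain much more in the planted case than it can in the null case. Appendix E turns this into a proof of Theorem 1.

## 5 Rules of Higher Arity

The only remaining obstruction is an interaction among three labels.

**Lemma 5.** *Assume Conjecture 2. If $f$ is not pairwise, there is $c_f>0$ such that, for every $\tau\in(1,3/2)$, every efficient learner has $\mathrm{Reg}(n,T)\ge c_fT$ at $T=\lfloor n^\tau\rfloor$ for all sufficiently large $n$.*

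Combining the two obstructions gives the classification.

**Theorem 2.** *Assume Conjecture 1, and also Conjecture 2 if $r\ge3$. Fix a rule $f$. An efficient learner with $\mathrm{Reg}(n,T)\le b(n)\sqrt{nT}$ for all $n,T$ exists with*

- *(a) $b(n)=O(1)$ if and only if $f$ has the form (1);*
- *(b) $b(n)=(\log n)^{O(1)}$ if and only if $f$ is pairwise and $\gamma_f(k)\le(\log k)^{O(1)}$;*
- *(c) $b(n)=n^{o(1)}$ if and only if $f$ is pairwise and $\gamma_f(k)\le k^{o(1)}$.*

*In each case the learner of Lemma 1 attains the bound.*

## Appendix A: Proof of Lemma 1

### A.1 Decomposition into Pairs

Fix a label $o$. For $I\subseteq[r]$, let $u^I$ agree with $u$ on $I$ and equal $o$ elsewhere. Define
$$
f_I(u)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f(u^{I'}).
$$
Möbius inversion gives $f=\sum_If_I$. If $|I|\ge3$, then $f_I$ is a signed sum of third differences, so it vanishes. Assign each remaining $I$ to one pair of positions containing it. This yields
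$$
f(u)=\sum_{p<q}g_{pq}(u_p,u_q). \tag{4}
$$
Each $g_{pq}$ is a sum of at most $4+2+2+1=9$ terms $\pm f(u^{I'})$ with $I'\subseteq\{p,q\}$. Hence every $n\times n$ matrix of values of $g_{pq}$ has max-norm at most $\kappa=9\gamma_f(n)$. When $r=2$ we can take $\kappa=\gamma_f(n)$.

### A.2 The Learner

Let $\nu=\binom r2$. Consider block-diagonal matrices $X$ with one $2n\times2n$ block $X^{pq}$ for each pair, and put
$$
\lambda_i(X)=\kappa\sum_{p<q}X^{pq}_{i_p,\,n+i_q}\qquad(i\in[n]^r).
$$
Let $\mathcal K$ consist of those $X\succeq0$ with diagonal at most one and $|\lambda_i(X)|\le1$ for all $i$. By (4) and the semidefinite description of the max-norm, the predictions of every labeling are realized by some $X\in\mathcal K$.

Run Follow the Regularized Leader on $\mathcal K$ with regularizer $\Psi(X)=-\log\det(I+X)$, and predict $\lambda_{i_t}(X_t)$. We use the standard bound [21, Theorem 2.11]. If $\Psi$ has range at most $D_0$ and is $\sigma$-strongly convex in a norm for which the losses are $L_0$-Lipschitz, then a suitable learning rate gives regret at most $2L_0\sqrt{D_0T/\sigma}$.

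Take the entrywise maximum norm, so that $L_0\le\kappa\nu$. Hadamard's inequality gives $D_0\le2n\nu\log2$. For $B=I+X$, any symmetric $E$ and any indices $a,b$,
$$
\nabla^2\Psi(X)[E,E]=\|B^{-1/2}EB^{-1/2}\|_F^2\ \ge\ \frac{E_{ab}^2}{B_{aa}B_{bb}}\ \ge\ \frac{E_{ab}^2}{4}.
$$
The first inequality is Cauchy–Schwarz applied to $E_{ab}=(B^{1/2}e_a)^\top(B^{-1/2}EB^{-1/2})(B^{1/2}e_b)$.

Thus $\sigma=1/4$, and the regret is at most $4.72\,\kappa\nu^{3/2}\sqrt{nT}$. Each step is a convex program of polynomial size. Solving it to inverse-polynomial accuracy gives the stated constants. ∎

## Appendix B: Proof of Lemma 2

**(a)** The incidence matrix of a clustering has max-norm one, since it factors through unit indicator vectors [14]. So does the all-ones matrix. Apply the triangle inequality.

**(b)** The $k\times k$ triangular zero-one matrix has max-norm $\Theta(\log k)$ [2]. Its sign version is a slice of $f$. Conversely, every slice of order $k$ is formed by selecting rows and columns of a triangular sign matrix of order $2k$.

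**(c)** Polynomial growth is known; see, for example, [12]. We include a short argument. Let $M$ be the incidence matrix between the $s^3$ lines $y=ax+b$, with $a\in[s]$ and $b\in[s^2]$, and the $2s^3$ points of $[s]\times[2s^2]$. Each line contains $s$ points, each point lies on at most $s$ lines, and two lines share at most one point. The singular values therefore satisfy
$$
\sum\sigma_j^2=s^4,\qquad \sum\sigma_j^4=\|MM^\top\|_F^2\le2s^5.
$$
Hölder's inequality gives
$$
\|M\|_*\ge\frac{(\sum\sigma_j^2)^{3/2}}{(\sum\sigma_j^4)^{1/2}}\ge \frac{s^{7/2}}{\sqrt2}.
$$
Uniform weights in (2) then give $\|M\|_{\max}\ge\sqrt s/2$. Finally, the entries of $M$ equal
$$
\tfrac12\big[\mathrm{sign}(y-ax-b+\tfrac12)-\mathrm{sign}(y-ax-b-\tfrac12)\big].
$$
Both terms are signs of inner products in $\mathbb R^3$. Hence $\gamma_f(2s^3)\ge\sqrt s/2$. ∎

## Appendix C: Proof of Lemma 3

Let $F^\circ_{ab}=F_{ab}-F_{a1}-F_{1b}+F_{11}$. Each of the last three terms defines a matrix of max-norm at most one. Therefore $\|F^\circ\|_{\max}\ge\gamma-3\ge\gamma/2$.

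Let $\pi,\pi'$ attain (2) for $F^\circ$. Since $\sum_a(\lfloor k\pi_a\rfloor+1)\le2k$, there are positive integers $\mu_a\ge k\pi_a$ with sum $K$. Choose $\mu'_b\ge k\pi'_b$ in the same way. Form $\hat F$ by repeating row $a$ of $F$ exactly $\mu_a$ times and column $b$ exactly $\mu'_b$ times. Add one more copy of the first row and of the first column, each with index $0$.

The matrix $C$ has the same nonzero singular values as $\mathrm{diag}(\mu)^{1/2}F^\circ\mathrm{diag}(\mu')^{1/2}$. Multiplication by contractions cannot increase the trace norm, so
$$
\|C\|_*\ge k\,\big\|\mathrm{diag}(\pi)^{1/2}F^\circ\mathrm{diag}(\pi')^{1/2}\big\|_*\ge k\gamma/2=K\gamma/4.\qquad∎
$$

## Appendix D: Proof of Lemma 4

We treat the null case first. In the planted case, we construct $W$, show that it correlates with $\tilde U\tilde V^\top$, and transfer this correlation to the outcomes.

### D.1 The Null Case

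Since $O$ is orthogonal, $U$ and $V$ are independent standard Gaussian matrices. Hence $P$ and $Q$ are independent Haar orthogonal matrices. Write the polar decomposition of $G$ as $G=\Omega H$. Then
$$
Y=(P\Omega^\top)\,G\,Q^\top,
$$
and $P\Omega^\top$ is Haar and independent of $(G,Q)$. Thus $Y$ has independent standard Gaussian entries.

The counts $b_R(Y_{ij})$ are consequently independent $\mathrm{Binomial}(R,1/2)$ variables. A uniform string with a binomial number of plus signs is a uniform sign string. This proves (a).

### D.2 Notation for the Planted Case

Condition on $w$. Let $Z,Z'\in\mathbb R^{m\times K}$ contain the variables $z$ in (3) for the samples $x_{ia}$ and $x'_{ia}$. Their entries are independent, with mean zero, variance one and fourth moment at most $4K$.

Express each block of $d$ columns in an orthonormal basis that begins with $w$, and reorder the columns. This multiplies $U$ and $V$ on the right by the same orthogonal matrix, so it changes neither $UV^\top$ nor $\tilde U\tilde V^\top$. We may therefore write
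$$
U=[Z,\ \Gamma],\qquad V=[Z'O^\top,\ \Gamma'].
$$
Here $\Gamma,\Gamma'$ are $m\times K(d-1)$ standard Gaussian matrices, independent of each other and of all the variables $\beta,\xi,\xi'$. In particular,
$$
UV^\top=ZOZ'^\top+\Gamma\Gamma'^\top. \tag{5}
$$
We write $o_P(1)$ for a quantity that tends to zero in probability as $K\to\infty$, uniformly in $F$.

### D.3 Comparator Construction

Give row item $i$ the label $a\in[K]$ if $a$ is the only index with $\beta_{ia}=1$ and, in addition, $\xi_{ia}>0$. Otherwise give it label $0$. Label the column items in the same way, using their own samples.

Let $A,B\in\{0,1\}^{m\times(K+1)}$ be the indicator matrices of these labels, and set
$$
W=A\hat FB^\top.
$$
This matrix is formed from rows and columns of $F$. Hence $\|W\|_F\le m$, and (2) gives $\|W\|_*\le m\gamma$.

For $a,b\in[K]$, using $\mathbb E\max(\xi,0)=1/\sqrt{2\pi}$,
$$
\mathbb E[A_{ia}Z_{ib}]=\frac{\theta}{\sqrt K}\,\mathbf 1[a=b],\qquad \theta=\frac{(1-1/K)^{K-1}}{2\sqrt\pi}.
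$$
We have $1/93<1/(4\pi e^2)\le\theta^2\le1/2$. Since $\mathbb EZ_{ib}=0$ and each row of $A$ sums to one, $\mathbb E[A_{i0}Z_{ib}]=-\theta/\sqrt K$.

Let $D\in\mathbb R^{(K+1)\times K}$ have all entries of row $0$ equal to $-1$, followed by the identity matrix. Then $D^\top\hat FD=C$ and $\|\theta D/\sqrt K\|_F\le1$. Write
$$
\frac{A^\top Z}{m}=\frac{\theta}{\sqrt K}D+E,\qquad \frac{B^\top Z'}{m}=\frac{\theta}{\sqrt K}D+E'.
$$
Each left side is an average of $m$ independent matrices whose expected squared Frobenius norm is $K$. Thus $\mathbb E\|E\|_F^2$ and $\mathbb E\|E'\|_F^2$ are at most $K/m$.

For any $M_1,M_2\in\mathbb R^{(K+1)\times K}$,
$$
|\langle M_1^\top\hat FM_2,O\rangle|=|\langle \hat FM_2,M_1O\rangle|\le(K+1)\|M_1\|_F\|M_2\|_F.
$$
Since $K^3/m\to0$, the terms containing $E$ or $E'$ are negligible, and
$$
\frac{\langle W,ZOZ'^\top\rangle}{m^2}
=\Big\langle\Big(\frac{A^\top Z}{m}\Big)^{\!\top}\hat F\,\frac{B^\top Z'}{m},\ O\Big\rangle
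=\frac{\theta^2}{K}\|C\|_*+o_P(1).
$$
The matrix $W$ is independent of $\Gamma,\Gamma'$, so
$$
\mathbb E\langle W,\Gamma\Gamma'^\top\rangle^2=K(d-1)\,\mathbb E\|W\|_F^2\le Kdm^2=o(m^4).
$$
Combining these estimates with (5) and Lemma 3 gives
$$
\frac{\langle W,UV^\top\rangle}{m^2}\ge\frac{\gamma}{372}-o_P(1). \tag{6}
$$

### D.4 Orthonormalization

We bound the three blocks of $U^\top U/m-I$. The moment bounds on $Z$ give
$$
\mathbb E\Big\|\frac{Z^\top Z}{m}-I\Big\|_F^2\le\frac{5K^2}{m},\qquad
\mathbb E\Big\|\frac{Z^\top\Gamma}{m}\Big\|_F^2\le\frac{K^2d}{m}=\frac1K .
$$
For $s\le m$, the singular values of an $m\times s$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ [10]. For $\Gamma$ we have $s/m\le K^{-2}$, so $\|\Gamma^\top\Gamma/m-I\|=o_P(1)$.

It follows that $\|U^\top U/m-I\|=o_P(1)$, and hence $\|\tilde U-U/\sqrt m\|=o_P(1)$. The same holds for $V$, because $O$ preserves these norms. Therefore
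$$
\|\tilde U\tilde V^\top-UV^\top/m\|=o_P(1).
$$
Since $\|W\|_*\le m\gamma$, replacing $UV^\top/m$ by $\tilde U\tilde V^\top$ changes the inner product with $W$ by at most $m\gamma\cdot o_P(1)$. By (6), with probability $1-o(1)$,
$$
\langle W,\tilde U\tilde V^\top\rangle\ge m\gamma/400. \tag{7}
$$

### D.5 Passing to Outcomes

Fix samples and hidden variables for which (7) holds. All remaining expectations are over the reduction's coins.

The law of $H$ is invariant under orthogonal conjugation, so $\mathbb EH=hI$ for a scalar $h$. We have $\mathbb E\,\mathrm{tr}H^2=m^2$ and $\mathbb E\,\mathrm{tr}H^4=m^2(2m+1)\le3m^3$. By Hölder's inequality,
$$
mh\ge\frac{(\mathbb E\,\mathrm{tr}H^2)^{3/2}}{(\mathbb E\,\mathrm{tr}H^4)^{1/2}},\qquad\text{so}\qquad h\ge\sqrt{m/3}.
$$
The completions $\tilde U_\perp,\tilde V_\perp$ have mean zero and are independent of each other and of $H$. Hence $\mathbb EY=h\tilde U\tilde V^\top$. Also $\|Y\|_F=\|G\|_F$, so $\mathbb E\|Y\|_F^2=m^2$.

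Tusnády's inequality [18] states that
$$
\Big|b_R(y)-\frac R2-\frac{\sqrt R}{2}\,y\Big|\le1+\frac{y^2}{8}.
$$
This is a pointwise bound on the quantile map, so it applies whatever the law of $Y$ is. It gives $|S_{ij}-\sqrt R\,Y_{ij}|\le2+Y_{ij}^2/4$. Since $|W_{ij}|\le1$,
$$
\mathbb E\langle W,S\rangle\ge\sqrt R\,h\,\langle W,\tilde U\tilde V^\top\rangle-3m^2\ge\frac{\gamma\Delta}{400\sqrt3}-3m^2.
$$
Finally, $400\sqrt3<693$ and $\Delta\ge m^{5/2}$. The right side is therefore at least $\gamma\Delta/700$ for large $K$. ∎

## Appendix E: Proof of Theorem 1

The proof has two steps. We first find a group of $m$ items on which the learner has small regret. We then run the reduction on that group.

Suppose the bound fails for pairs $(n,T)$ with $n$ arbitrarily large. For such a pair, let $k=\lfloor n^\delta\rfloor$ and $K=2k$. Uniform random outcomes show that $\mathrm{Reg}(n,T)\ge0$, so $\gamma_f(k)>7$. Choose a slice $F$ of order $k$ with $\gamma=\|F\|_{\max}\ge\gamma_f(k)-1$. Then $\gamma\ge6$ and
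$$
\mathrm{Reg}(n,T)\le10^{-4}\gamma\sqrt{nT}.
$$
In the positions fixed by the slice, we always query item $1$ and give it the fixed label. We may thus treat the queries as pairs, and compare only with labelings that use rows and columns of $F$.

### E.1 Restricting to One Group

Since $m=K^{\alpha+3}\le2^{\alpha+3}n^{\epsilon/4}$, we have $m\le n$ and $nm^3\le T$ for large $n$. Set
$$
J=\lfloor n/m\rfloor,\qquad R=\Big\lfloor \frac{T}{Jm^2}\Big\rfloor,\qquad T_0=m^2R.
$$
Then $R\ge m^2$, $Jm\ge n/2$ and $T/2\le JT_0\le T$. Hence $J\Delta\ge\sqrt{nT}/2$, and
$$
\frac{\mathrm{Reg}(n,T)}{J}\le\frac{\gamma\Delta}{5000}. \tag{8}
$$

The bound $\mathrm{Reg}(n,T)$ also holds on sequences shorter than $T$. To see this, pad such a sequence with independent uniform outcomes. On the padding, both the learner and any fixed labeling have expected gain zero.

Form $J$ disjoint groups, each with $m$ row items and $m$ column items. A *block* is a sequence of $T_0$ rounds within one group. Its regret is the gain of the best labeling of that group minus the learner's expected gain during the block.

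We claim that there is a group $j$, and a fixed prefix of $j-1$ blocks on groups $1,\dots,j-1$, after which every block on group $j$ has regret at most $\mathrm{Reg}(n,T)/J$. Otherwise we could successively append a block of larger regret on each of the $J$ groups. Disjoint groups can be labeled independently, and expected gains add. The total regret would exceed $\mathrm{Reg}(n,T)$, which is impossible.

### E.2 Test Construction

The test takes $n$, $T$, $O$, the group $j$ and the prefix as advice. Given the samples, it repeats the following $T_0^2$ times, with fresh coins each time:

1. Generate a block on group $j$ by the method of Section 4.
2. Run a fresh copy of the learner on the prefix followed by this block.
3. Record the learner's gain during the block.

It answers "planted" if the average recorded gain is at least $\Delta/400$. Both $n$ and $T$ are polynomial in $K$, so the test is efficient.

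*Null case.* By Lemma 4(a), each recorded gain is, marginally, a sum of $T_0$ martingale differences bounded by one. Its second moment is at most $T_0$. By convexity, the same holds for the average. Since $\Delta^2=mT_0$, the error probability is at most $400^2/m=o(1)$.

*Planted case.* Condition on samples for which Lemma 4(b) holds. On every block, the learner's expected gain is at least $\langle W,S\rangle-\mathrm{Reg}(n,T)/J$. By (8), each recorded gain has mean at least
$$
\gamma\Delta\Big(\frac1{700}-\frac1{5000}\Big)\ge\frac{\Delta}{200}.
$$
The recorded gains are conditionally independent and bounded by $T_0$ in absolute value, so their average has variance at most one. By Chebyshev's inequality, the error probability is $o(1)$.

Both errors therefore tend to zero along an infinite set of values of $K$. This contradicts Conjecture 1. ∎

## Appendix F: Proof of Lemma 5

A nonzero third difference gives a restriction $g:\{\pm1\}^3\to[-1,1]$ of $f$ with $\mathbb E[s_1s_2s_3\,g(s)]\ne0$ for uniform $s$. By swapping the two labels in one position, we may assume this expectation is positive. Put
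$$
c=(1-2\eta)\,\mathbb E[s_1s_2s_3\,g(s)].
$$

Present the $T$ signed triples of Conjecture 2 to the learner, using item $1$ in every other position. In the planted case, label item $i$ in each of the three positions according to $x_i$.

Conditionally on the triples, this labeling gains $c$ per round in expectation, and rounds with disjoint triples are independent. Two random triples intersect with probability at most $9/n$. The total gain thus has mean $cT$ and variance at most $T+9T^2/n$. It is at least $3cT/4$ with probability $1-o(1)$.

Suppose $\mathrm{Reg}(n,T)<cT/4$ for infinitely many $n$. Average the learner's gain over $T^2$ independent runs on the given sequence, and answer "planted" if the average exceeds $cT/4$.

For all but an $o(1)$ fraction of planted inputs, the average has conditional mean at least $cT/2$ and variance at most one. In the null case, its second moment is at most $T$. Both errors vanish, contradicting Conjecture 2. So the lemma holds with $c_f=c/4$. ∎

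## Appendix G: Proof of Theorem 2

If $f$ is pairwise, Lemma 1 gives $b(n)=C_r\gamma_f(n)$.

Conversely, suppose an efficient learner attains some $b(n)\le n^{o(1)}$. Its regret at $T=\lfloor n^{5/4}\rfloor$ is $o(T)$, so $f$ is pairwise by Lemma 5. Now apply Theorem 1 with $\epsilon=1/2$, $n=\lceil k^{1/\delta}\rceil$ and $T=n^2$. For all large $k$,
$$
\gamma_f(k)\le7+10^4\,b\big(\lceil k^{1/\delta}\rceil\big).
$$
Bounded, polylogarithmic and subpolynomial growth are each preserved under polynomial substitution. This proves (b) and (c). It also shows that $b=O(1)$ is attainable exactly when $f$ is pairwise and $\gamma_f$ is bounded.

It remains to identify this last condition with (1). This is essentially Grothendieck's description of Schur multipliers, and we include the argument.

If (1) holds, all third differences vanish. Every slice is the sum of a matrix of inner products of bounded vectors, a bounded function of the row, and a bounded function of the column. Its max-norm is therefore bounded uniformly.

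In the other direction, use (4), and choose $\kappa>0$ bounding the max-norm of every finite matrix of values of $g_{pq}$. Consider symmetric kernels with values in $[-1,1]$ on two disjoint copies of $\mathcal L$. On each finite subset, some such kernel is positive semidefinite and equals $g_{pq}/\kappa$ between the two copies. These are closed conditions with the finite intersection property. By Tychonoff's theorem, one kernel satisfies all of them. Its Gram representation, scaled by $\sqrt\kappa$, gives bounded maps $\phi_{pq},\psi_{pq}$ with $g_{pq}(u,v)=\langle\phi_{pq}(u),\psi_{pq}(v)\rangle$. ∎
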